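# Rate-Optimal Nonparametric Estimation of NARX Systems under Bounded Disturbances and White Noise Using Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the identification of a Lipschitz continuous nonlinear autoregressive system with exogenous input (NARX system), with $n$ regressors on a bounded domain, from one record of length $N$. The disturbance is the sum of white noise with a smooth density and a bounded term. This term may be an arbitrary deterministic sequence or an unknown Lipschitz function of past disturbances. Least squares is then inconsistent in general. The system is excited by an i.i.d. signal with known distribution, in open loop or through a known Lipschitz controller.

We show that $k$ convex quadratic programs, which use no noise model, give a model whose response to the last $k$ excitation values has error $O(N^{-1/(n+2)})$ for each fixed $k$. Under a controllability condition, the system function itself is estimated at this rate on the controllable region, up to an additive constant. This is the minimax rate for white noise alone. The white noise cannot be dropped: without it, for stable first order systems with binary input, the worst-case long-run error of every Lipschitz model estimate is at least a negative power of $\log N$.

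**Keywords:** System identification, NARX systems, nonparametric models, bounded disturbances, minimax rates

## 1 Introduction

Roll, Enqvist and Ljung (2005) showed that an NARX system consisting of a linear part and a Lipschitz continuous part can be estimated consistently by a quadratic program (QP). Their theorem requires white noise. They allow coloured noise only if it is independent of the whole regressor process, which in general rules out past outputs as regressors. They also suggest adding unknown but bounded deterministic terms to the model, but give no guarantee for that case. The difficulty is that past outputs carry information about a disturbance with memory, and least squares attributes this information to the system.

In this paper, we show that a bounded disturbance which does not depend on the excitation need not cost anything in convergence rate, provided that white noise with a smooth density is also present. For each fixed horizon $k$, the response of the system to the excitation is estimated at the rate $N^{-1/(n+2)}$ (Theorem 3.1). For controllable systems, this gives the system function on the controllable region up to a constant (Corollary 3.1). The rate is optimal even for a white disturbance (Theorem 4.1). For exponentially forgetting systems, the error over an unlimited horizon decreases as a power of $N$ (Corollary 3.2). Removing the white noise makes the problem harder: the same error can then be forced to decrease only logarithmically (Theorem 4.2).

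For linear systems, coloured noise is handled by instrumental variables (Söderström and Stoica, 1983). Random inputs are known to give consistency under arbitrary disturbances in that setting (Goldenshluger and Polyak, 1993; Hazan et al., 2020). Kim and Lavaei (2026) treat linearly parameterized systems subject to both noise and attacks. For Lipschitz systems, set membership methods give error bounds that in general do not tend to zero (Milanese and Novara, 2004), and the rates of Ziemann et al. (2022) are for martingale difference noise.

Nonparametric instrumental variable methods rely on completeness conditions and lead to ill-posed problems (Newey and Powell, 2003; Hall and Horowitz, 2005). Control function methods need a smooth model of the confounding term (Newey et al., 1999). Lagged outputs can serve as instruments if the noise has short memory (Dieball et al., 2026). None of these assumptions is made here.

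Several ingredients of the method are borrowed. Simulated outputs were used as instruments by Wong and Polak (1967), and our min-max criterion is of the type studied by Dikkala et al. (2020). Rerunning a model with its own residuals and a new input is standard in counterfactual simulation (Nasr-Esfahany et al., 2023). We use cells because the plain Lipschitz QP is suboptimal for $n\ge2$, a defect that binning removes in ordinary regression (Wang, 2026).

The new step is to lengthen the simulation by one sample at a time and to show that the measured and simulated trajectories are almost exchangeable in Hellinger distance (Lemma 3.2). Errors then propagate linearly from one stage to the next. Approximate exchangeability has been used for a different purpose by Barber et al. (2020).

## 2 NARX Identification

Consider the system

$$y(t)=f_0(\varphi(t))+v(t),\qquad v(t)=d(t)+e(t),\qquad t=1,\dots,N, \tag{1}$$

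where

$$\varphi(t)=(x(t),u(t))\in\mathbb R^n,\qquad x(t)=\big(y(t-1),\dots,y(t-n_a),u(t-1),\dots,u(t-n_b)\big).$$

The initial state $x(1)$ is fixed and known. We write the shift that updates the state as $x(t+1)=S(y(t),\varphi(t))$.

Let $\Phi\subset\mathbb R^n$ be a closed cube and $\Pi$ the projection onto it. Let $\mathcal F$ be the set of $L$-Lipschitz functions $f$, in the Euclidean norm, with $|f|\le B$ and $f=f\circ\Pi$. We assume the following.

1. $f_0\in\mathcal F$, where $\Phi$, $L$ and $B$ are known.
2. $u(t)=\kappa(x(t),\zeta(t))$. The excitation $\zeta(t)$ is i.i.d. with a known distribution, and the known function $\kappa$ is $L_\kappa$-Lipschitz in $x$. In open loop, $u=\zeta$.
3. The noise $e(t)$ is i.i.d. and independent of $\zeta$, with $\mathrm E\exp(ae(t))\le\exp(a^2s_e^2/2)$ for all $a$. For some $\sigma>0$, its density $q$ satisfies
$$\int\big(\sqrt{q(z+a)}-\sqrt{q(z)}\big)^2dz\le a^2/\sigma^2\quad\text{for all }a. \tag{2}$$
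4. $d(t)=D_t(v(1),\dots,v(t-1))$, where the $D_t$ are unknown deterministic functions such that
$$|D_t|\le M,\qquad |D_t(v)-D_t(\tilde v)|\le L_d\sum_{s<t}|v(s)-\tilde v(s)|.$$

The condition $f_0=f_0\circ\Pi$ is no restriction if the regressors stay in $\Phi$. The first assumption therefore covers the model $\theta_0^T\varphi+r_0(\varphi)$ of Roll et al. (2005). Condition (2) holds whenever $q$ has finite Fisher information.

With $L_d=0$, $d$ is an arbitrary bounded sequence. With $L_d>0$, $v$ may, for instance, be such a sequence plus bounded white noise passed through an unknown monic, stable and inversely stable filter. No stability of (1) is assumed.

A contribution to $f_0(\varphi(t))$ that does not respond to the excitation can be moved into $v(t)$ without making $v$ depend on $\zeta$. A constant is the simplest example. We therefore measure the part of the model error that does respond.

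Let $\zeta'$ be an independent copy of $\zeta$. Let $\varphi_k(t)$ be the regressor that the true system would have at time $t$ if $\zeta(s)$ were replaced by $\zeta'(s)$ for $t-k<s\le t$, with $v$ unchanged. Write $\mathrm E_s$ for conditional expectation given all values of $\zeta,\zeta',e$ up to time $s$, with $\mathrm E_s=\mathrm E$ for $s\le0$. For sequences $X$ and $Y$, put

$$\langle X,Y\rangle=\frac1N\sum_{t=1}^NX(t)Y(t),\qquad \|X\|_N^2=\langle X,X\rangle,\qquad |X|_k^2=\frac1N\sum_{t=1}^N\mathrm E_{t-k}X(t)^2 .$$

The *$k$-step error* of a model $f$ is $\mathcal E_k(f-f_0)$, where

$$\mathcal E_k(g)=\big|g(\varphi)-g(\varphi_k)\big|_k . \tag{3}$$

The expectations are computed with $g$ held fixed, even if $g$ has been estimated from the data. The *long-run error* $\mathcal E_N$ corresponds to replacing the whole excitation.

We now describe the estimator. Put $h=N^{-1/(n+2)}$ and split $\Phi$ into $D=O(h^{-n})$ congruent cubes with side at most $h$ and centres $z_1,\dots,z_D$. Define the polytope

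$$\mathcal P=\{\rho\in\mathbb R^D:\ |\rho_i|\le B,\ \ \rho_i-\rho_l\le L\|z_i-z_l\|\ \text{ for all }i,l\}.$$

A vector $\rho$ is identified with the step function that equals $\rho_i$ when $\Pi\varphi$ lies in cell $i$.

Generate $\zeta'$ on the computer. Set $\hat x_1(t)=x(t)$ for all $t$, and $\hat x_j(1)=x(1)$ for all $j$. Stage $j=1,2,\dots$ begins by forming

$$\hat\varphi_j(t)=\big(\hat x_j(t),\kappa(\hat x_j(t),\zeta'(t))\big),\qquad \Delta_j\psi(t)=\psi(\varphi(t))-\psi(\hat\varphi_j(t)).$$

The sequences $\Delta_j\psi$ serve as instruments. Let $\hat\rho_j$ be any solution of

$$\underset{\rho\in\mathcal P}{\text{minimize}}\quad J_j(\rho)=\max_{\psi\in\mathcal P}\Big(\langle y-\rho(\varphi),\Delta_j\psi\rangle-\tfrac12\|\Delta_j\psi\|_N^2\Big). \tag{4}$$

Round each entry of $\hat\rho_j$ down to a multiple of $h$, call the result $m_j$, and advance the simulation by

$$\hat y_j(t)=m_j(\hat\varphi_j(t))+y(t)-m_j(\varphi(t)),\qquad \hat x_{j+1}(t+1)=S(\hat y_j(t),\hat\varphi_j(t)). \tag{5}$$

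After $k$ stages, the model is obtained by the interpolation used in Bertsimas et al. (1999) and Roll et al. (2005):

$$\hat f_k(\varphi)=\tfrac12\max_i\big(\hat\rho_{k,i}-L\|\Pi\varphi-z_i\|\big)+\tfrac12\min_i\big(\hat\rho_{k,i}+L\|\Pi\varphi-z_i\|\big). \tag{6}$$

This function belongs to $\mathcal F$ and equals $\hat\rho_{k,i}$ at $z_i$.

Problem (4) is a convex QP. Write $\mathcal P=\{\rho:A\rho\le a\}$ and the inner objective as $c(\rho)^T\psi-\frac12\psi^TG\psi$, where $c$ is affine and $G$ is positive semidefinite. By QP duality, (4) is equivalent to

$$\underset{\rho,w,\mu}{\text{minimize}}\ \ \tfrac12w^TGw+a^T\mu\qquad\text{subject to}\quad Gw+A^T\mu=c(\rho),\quad\mu\ge0,\quad A\rho\le a .$$

The method does not use $M$, $L_d$ or $q$.

## 3 Consistency and Convergence Rate

In this section, $C$ denotes constants that depend only on $n,\Phi,B,L,L_\kappa$ and $s_e$. Put

$$K=(1+M)(1+L_d)(1+1/\sigma).$$

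We use the Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, which satisfies $\sup_E|P(E)-Q(E)|\le H(P,Q)$. The first lemma is a standard chain rule.

**Lemma 3.1**
*Let $P$ and $Q$ be laws of a finite sequence. Let $H_r$ be the Hellinger distance between the two conditional laws of element $r$ given the preceding elements. Then*

$$H^2(P,Q)\le\tfrac12(\mathrm E_P+\mathrm E_Q)\sum_rH_r^2 .$$

**Proof:** Let $P_r$ and $Q_r$ be the laws of the first $r$ elements. Then

$$H^2(P_r,Q_r)-H^2(P_{r-1},Q_{r-1})=\int H_r^2\sqrt{dP_{r-1}\,dQ_{r-1}} .$$

Bound the geometric mean by the arithmetic mean and sum over $r$. □

Let $\mathcal N$ be the set of vectors in $(h\mathbb Z)^D$ that lie within $h$ of $\mathcal P$ in the maximum norm. It contains every $m_j$. Order the cells so that consecutive cells are adjacent. The first entry of a vector in $\mathcal N$ has at most $C/h$ possible values, and each later entry has at most $2L+5$. Hence

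$$\log\operatorname{card}\mathcal N\le Ch^{-n}=CNh^2. \tag{7}$$

In the next two lemmas, the simulation (5) is run with arbitrary deterministic $m_1,m_2,\ldots\in\mathcal N$. For such a choice, define

$$\delta_j=|\Delta_j(f_0-m_j)|_j,\qquad \beta_j=\sum_{i<j}(j-i)\delta_i .$$

Note that $\Delta_j$ and $\beta_j$ depend only on $m_1,\dots,m_{j-1}$.

**Lemma 3.2**
*Let $\rho,\psi\in\mathcal N$, $g=f_0-\rho$ and*

$$W(t)=\Big(d(t)+\tfrac12g(\varphi(t))+\tfrac12g(\hat\varphi_j(t))\Big)\Delta_j\psi(t).$$

*Then, w.p.1,*

$$\Big|\frac1N\sum_{t=1}^N\mathrm E_{t-j}W(t)\Big|\le CK\beta_j\,|\Delta_j\psi|_j .$$

**Proof:** Fix $t$, put $s=\max(1,t-j+1)$, and condition on everything before time $s$. Write $[X]=(\mathrm E_{t-j}X^2)^{1/2}$. For $s\le r\le t$, put

$$a_r=\varphi(r),\qquad a_r'=\hat\varphi_{j-t+r}(r).$$

For $s\le r<t$, put $m_{(r)}=m_{j-t+r}$ and

$$g_r=f_0-m_{(r)},\qquad w(r)=y(r)-m_{(r)}(a_r),\qquad Z_r=g_r(a_r)-g_r(a'_r).$$

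Let $z$ and $z'$ collect the values of $\zeta$ and $\zeta'$ at times $s,\dots,t$.

The trajectory $a$ is obtained by starting at $x(s)$ and running the models $m_{(r)}$ with excitation $z$ and additive term $w$. By (5), $a'$ is obtained in the same way with $z'$ in place of $z$. Both are thus functions of $(z,z',w)$, and they are interchanged by the map

$$\iota(z,z',w)=(z',z,w).$$

Let $P$ be the law of $(z,z',w)$ and $Q$ its image under $\iota$. For $r\ge s$, define

$$v^a(r)=w(r)-g_r(a_r),\qquad v^{a'}(r)=w(r)-g_r(a'_r).$$

Let both sequences equal $v$ before time $s$. Under $P$, the sequence $v^a$ is the true disturbance.

The pair $(z,z')$ has the same law under $P$ and $Q$. Given this pair and the earlier values of $w$, the density of $w(r)$ under $P$ is $q$ shifted by $g_r(a_r)+D_r(v^a)$. Under $Q$, it is $q$ shifted by $g_r(a'_r)+D_r(v^{a'})$. The two shifts differ by at most

$$|Z_r|+L_d\sum_{s\le r'<r}|Z_{r'}| .$$

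This bound is invariant under $\iota$, so it has the same distribution under $P$ and $Q$. Lemma 3.1, condition (2) and Minkowski's inequality give

$$H(P,Q)\le\frac{1+L_d}{\sigma}\sum_{r=s}^{t-1}(t-r)[Z_r]. \tag{8}$$

Now consider

$$F=\tfrac12\big(D_t(v^a)+D_t(v^{a'})+g(a_t)+g(a'_t)\big)\big(\psi(a_t)-\psi(a'_t)\big).$$

Since $F\circ\iota=-F$, the Cauchy–Schwarz inequality yields

$$2|\mathrm E_PF|=\Big|\int F\,(dP-dQ)\Big|\le H(P,Q)\big(2\mathrm E_PF^2+2\mathrm E_QF^2\big)^{1/2}=2H(P,Q)[F].$$

Furthermore,

$$[F]\le(M+2B+1)[\Delta_j\psi(t)],\qquad |W(t)-F|\le\tfrac12L_d\,|\Delta_j\psi(t)|\sum_{r=s}^{t-1}|Z_r| .$$

Combining these bounds with (8), we obtain

$$|\mathrm E_{t-j}W(t)|\le CK\,[\Delta_j\psi(t)]\sum_{r=s}^{t-1}(t-r)[Z_r].$$

With $i=j-t+r$, we have $Z_r=\Delta_i(f_0-m_i)(r)$, $t-r=j-i$ and $\mathrm E_{t-j}=\mathrm E_{r-i}$. Averaging over $t$ and applying the Cauchy–Schwarz inequality for each $i$ proves the lemma. □

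**Lemma 3.3**
*With probability at least $1-\exp(-Nh^2)$, the inequalities*

$$|\Delta_j\psi|_j^2\le2\|\Delta_j\psi\|_N^2+Cj^2h^2, \tag{9}$$

$$\Big|\langle y-\rho(\varphi),\Delta_j\psi\rangle-\tfrac12\langle\Delta_j(f_0-\rho),\Delta_j\psi\rangle\Big|\le\tfrac1{40}\|\Delta_j\psi\|_N^2+CK^2(jh+\beta_j)^2 \tag{10}$$

*hold for all $j\ge1$ and all $m_1,\dots,m_{j-1},\rho,\psi\in\mathcal N$.*

**Proof:** Let $X(t)$ be determined by the variables up to time $t$, and let $\eta>0$ satisfy $\eta|X(t)|\le1$. Since $\exp(a)\le1+a+a^2$ for $|a|\le1$, the sum of

$$\eta X(t)-\eta\mathrm E_{t-j}X(t)-\eta^2\mathrm E_{t-j}X(t)^2$$

over one residue class of $t$ modulo $j$ has exponential moment at most one. By convexity, so does the average of the $j$ class sums. Markov's inequality then shows that, except with probability $\exp(-\tau)$,

$$\frac1N\sum_t\big(X(t)-\mathrm E_{t-j}X(t)\big)\le\eta|X|_j^2+\frac{j\tau}{\eta N}. \tag{11}$$

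Take $\tau=(j+1)\log\operatorname{card}\mathcal N+j(Nh^2+3)$. By (7), $\tau\le CjNh^2$.

Since $|\Delta_j\psi(t)|\le2(B+1)$, applying (11) to $X=-(\Delta_j\psi)^2$ with $\eta=1/(8(B+1)^2)$ gives (9).

Next, apply (11) to $X=\pm W$ with $\eta=1/(200(M+2B+1)^2)$. Together with Lemma 3.2, this gives

$$\Big|\frac1N\sum_tW(t)\Big|\le\tfrac1{100}|\Delta_j\psi|_j^2+CK^2(jh+\beta_j)^2 .$$

The noise $e(t)$ is independent of the past and of $\Delta_j\psi(t)$. Hence $\exp\sum_t\big(\eta e(t)\Delta_j\psi(t)-\frac12\eta^2s_e^2\Delta_j\psi(t)^2\big)$ has mean at most one for every real $\eta$. Except with probability $2\exp(-\tau)$, it follows that

$$|\langle e,\Delta_j\psi\rangle|\le\tfrac1{200}\|\Delta_j\psi\|_N^2+Cjh^2 .$$

The expression inside the absolute value in (10) equals $\frac1N\sum_tW(t)+\langle e,\Delta_j\psi\rangle$. The last two bounds and (9) therefore imply (10).

Five one-sided inequalities were used for each choice of $j+1$ elements of $\mathcal N$. The total failure probability is at most $\sum_{j\ge1}5\exp(-j(Nh^2+3))\le\exp(-Nh^2)$. □

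We can now prove the main result.

**Theorem 3.1**
*Suppose that Assumptions 1–4 hold, and let $\hat f_k$ be given by (4)–(6). There is a constant $C$, depending only on $n,\Phi,B,L,L_\kappa$ and $s_e$, with the following property. Put*

$$R=C(1+M)(1+L_d)(1+1/\sigma).$$

*With probability at least $1-\exp(-N^{n/(n+2)})$,*

$$\mathcal E_k(\hat f_k-f_0)\le R^k\,N^{-1/(n+2)}\qquad\text{for all }k\ge1. \tag{12}$$

**Proof:** Work on the event of Lemma 3.3. That lemma holds for all choices in $\mathcal N$, so it applies to the vectors $m_j$ that the method actually produces. Fix $j$ and abbreviate $\Delta=\Delta_j$ and $\Gamma=K(jh+\beta_j)$. The vector $\rho^*=(f_0(z_i))_i$ belongs to $\mathcal P$, and $\|f_0-\rho^*\|_\infty\le Ch$.

We first extend (10) from $\mathcal N$ to $\mathcal P$. Any $\psi\in\mathcal P$ is a convex combination of vectors $\tilde\psi\in\mathcal N$ obtained by rounding each entry up or down. These satisfy $\|\Delta\tilde\psi\|_N\le\|\Delta\psi\|_N+2h$. The left side of (10) is convex in $\psi$, so (10) holds for $\psi\in\mathcal P$ with $1/20$ in place of $1/40$.

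Replacing $\rho\in\mathcal P$ by a rounded version, and $f_0$ by $\rho^*$, changes the left side by at most $Ch\|\Delta\psi\|_N\le\frac1{20}\|\Delta\psi\|_N^2+C'h^2$. Thus, for all $\rho,\psi\in\mathcal P$,

$$\Big|\langle y-\rho(\varphi),\Delta\psi\rangle-\tfrac12\langle\Delta(\rho^*-\rho),\Delta\psi\rangle\Big|\le\tfrac1{10}\|\Delta\psi\|_N^2+C\Gamma^2 . \tag{13}$$

Taking $\rho=\rho^*$ in (13) gives $J_j(\rho^*)\le C\Gamma^2$. Taking $\rho=\hat\rho_j$ and $\psi=(\rho^*-\hat\rho_j)/2\in\mathcal P$ gives

$$J_j(\hat\rho_j)\ge\big(1-\tfrac1{10}-\tfrac12\big)\|\Delta\psi\|_N^2-C\Gamma^2 .$$

Since $\hat\rho_j$ minimizes $J_j$, we conclude that $\|\Delta\psi\|_N\le C\Gamma$.

Apply (9) to a rounded version $\tilde\psi$ of this $\psi$. Since $\|f_0-m_j-2\tilde\psi\|_\infty\le Ch$, there is a constant $C_1$ such that

$$\delta_j\le C_1K\Big(jh+\sum_{i<j}(j-i)\delta_i\Big).$$

Let $R_0=\max(2,5C_1K)$. We have $j\le R_0^{j-1}$ and $\sum_{l\ge1}lR_0^{-l}\le4/R_0$. Induction therefore gives

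$$\delta_j\le R_0^jh\qquad\text{for all }j. \tag{14}$$

It remains to replace the simulated regressor $\hat\varphi_k$ by $\varphi_k$. By (1) and (5),

$$\hat y_i(t)=f_0(\hat\varphi_i(t))+v(t)+\Delta_i(f_0-m_i)(t),$$

while the output corresponding to $\varphi_i(t)$ is $f_0(\varphi_i(t))+v(t)$. With $\Lambda=(1+L)(1+L_\kappa)$, this implies

$$\|\hat\varphi_{i+1}(t+1)-\varphi_{i+1}(t+1)\|\le\Lambda\big(\|\hat\varphi_i(t)-\varphi_i(t)\|+|\Delta_i(f_0-m_i)(t)|\big).$$

Also, $\hat\varphi_i(t)=\varphi_i(t)$ if $i=1$ or $t=1$. Hence

$$\big|\,\|\hat\varphi_k-\varphi_k\|\,\big|_k\le\sum_{i<k}\Lambda^{k-i}\delta_i .$$

The function $\hat f_k-f_0$ is $2L$-Lipschitz, and $\|\hat f_k-m_k\|_\infty\le Ch$. Using (14), we get

$$\mathcal E_k(\hat f_k-f_0)\le\delta_k+Ch+2L\sum_{i<k}\Lambda^{k-i}\delta_i\le(CK)^kh .$$

Since $Nh^2=N^{n/(n+2)}$, the theorem follows. □

To recover $f_0$ itself, the excitation must be able to move the regressor. Let $\nu$ be a probability measure on $\Phi$ and let $c_0>0$. We call the system *$(k,c_0,\nu)$-controllable* if, for every $t\ge k$, the conditional law of $(\varphi(t),\varphi_k(t))$ given the variables up to time $t-k$ dominates $c_0\,\nu\otimes\nu$ w.p.1. This condition is verified in Example 5.2.

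**Corollary 3.1**
*Suppose that Assumptions 1–4 hold, that the system is $(k,c_0,\nu)$-controllable, and that $N\ge2k$. On the event of Theorem 3.1,*

$$\min_{c\in\mathbb R}\int(\hat f_k-f_0-c)^2d\nu\le c_0^{-1}R^{2k}N^{-2/(n+2)} .$$

**Proof:** For every $g$, controllability gives $\mathcal E_k(g)^2\ge2c_0\frac{N-k+1}{N}\operatorname{Var}_\nu(g)$. Now apply (12). □

Since $\hat f_k$ is bounded, the same rate holds in expectation. If $\nu$ is uniform on a cube, the Borel–Cantelli lemma and the Lipschitz property also give uniform convergence on that cube w.p.1, up to additive constants.

Forgetting can be used in place of controllability.

**Corollary 3.2**
*Suppose that Assumptions 1–4 hold. Suppose also that changing the values of $(\zeta,e)$ up to time $t-k$ changes $\Pi\varphi(t)$ by at most $C_0\lambda^k$, for all $t$ and $k$ and some $0<\lambda<1$. On the event of Theorem 3.1,*

$$\mathcal E_N(\hat f_k-f_0)\le R^kN^{-1/(n+2)}+6LC_0\lambda^k .$$

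*For $k=\lceil\log(1/h)/\log(R/\lambda)\rceil$, the right side is $O(N^{-\alpha})$, where*

$$\alpha=\frac{\log(1/\lambda)}{(n+2)\log(R/\lambda)}>0 .$$

**Proof:** Let $g$ be $2L$-Lipschitz with $g=g\circ\Pi$. Replacing $\varphi_N(t)$ by $\varphi_k(t)$ changes the value of $g$ by at most $2LC_0\lambda^k$. Changing the variables up to time $t-k$ changes $g(\varphi(t))-g(\varphi_k(t))$ by at most $4LC_0\lambda^k$. The conditional and unconditional $L^2$ norms of this difference therefore differ by at most $4LC_0\lambda^k$. Thus $\mathcal E_N(g)\le\mathcal E_k(g)+6LC_0\lambda^k$, and (12) applies. □

*Remark 3.1.* A bounded random $d$ that is independent of $(\zeta,e)$ is covered by conditioning on it. A stationary Gaussian disturbance with spectrum bounded away from zero is the sum of white noise and an independent Gaussian process $d$, and $\max_{t\le N}|d(t)|=O_P(\sqrt{\log N})$. Under Assumptions 1 and 2, and with $\mathcal E_k$ computed given $d$, Theorem 3.1 then gives the rate $(\log N)^{k/2}N^{-1/(n+2)}$.

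## 4 Lower Bounds

We first check that the rate in Corollary 3.1 cannot be improved, even if $d=0$ and $q$ is known. It is the classical rate for Lipschitz regression (Stone, 1982). The proof is Assouad's argument, adapted to dependent regressors.

**Theorem 4.1**
*Suppose that Assumptions 2 and 3 hold and that $d=0$. Fix $f^\circ\in\mathcal F$, $\ell>0$ and a cube $\Phi_0$ in the interior of $\Phi$, with uniform distribution $\nu$. There is $c>0$ such that, for every $N$ and every estimator $\hat f$,*

$$\sup_{f_0=f^\circ+r}\mathrm E\operatorname{Var}_\nu(\hat f-f_0)\ge cN^{-2/(n+2)} .$$

*The supremum is over all $\ell$-Lipschitz functions $r$ that vanish outside $\Phi_0$ and at its centre.*

**Proof:** Split $\Phi_0$ into $p^n$ congruent cubes, with $p$ even. In cube $i$, place a rescaled copy $\chi_i$ of a fixed nonzero $\ell$-Lipschitz function that has mean zero and vanishes on the boundary. Then $\|\chi_i\|_\infty\le C/p$ and $\int\chi_i^2d\nu=c_1p^{-n-2}$.

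For $\omega\in\{-1,1\}^{p^n}$, let $P_\omega$ be the law of the data when $r=\sum_i\omega_i\chi_i$. Let $\omega^i$ be $\omega$ with entry $i$ reversed, and let $N_i$ count the regressors in the interior of cube $i$. By Lemma 3.1 and (2),

$$H^2(P_\omega,P_{\omega^i})\le C\sigma^{-2}p^{-2}(\mathrm E_\omega+\mathrm E_{\omega^i})N_i .$$

Since $\sum_iN_i\le N$, the average of the left side over $i$ and $\omega$ is at most $CN\sigma^{-2}p^{-n-2}$. This is at most $1/4$ for a suitable $p$ of order $N^{1/(n+2)}$.

Let $\hat\omega_i$ be the coefficient of $\chi_i$ in the orthogonal projection of $\hat f-f^\circ$. Bessel's inequality gives

$$\operatorname{Var}_\nu(\hat f-f_0)\ge c_1p^{-n-2}\sum_i(\hat\omega_i-\omega_i)^2 .$$

Moreover,

$$\mathrm E_\omega(\hat\omega_i-\omega_i)^2+\mathrm E_{\omega^i}(\hat\omega_i+\omega_i)^2\ge2\big(1-H(P_\omega,P_{\omega^i})\big).$$

Averaging over $\omega$ and summing over $i$ gives a risk of at least $c_1p^{-2}/2$. □

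The white noise is more than a technical device in Lemma 3.2. Without it, both Theorem 3.1 and Corollary 3.2 fail.

**Theorem 4.2**
*Let $\varphi(t)=(y(t-1),u(t))$, $y(0)=1/2$, $\Phi=[-2,2]^2$, $B=1$ and $L=1/2$. Let $u(t)$ be i.i.d. and uniform on $\{-1,1\}$, and let $e=0$. There is $c>0$ such that every estimator $\hat f$ with values in $\mathcal F$ satisfies*

$$\sup_{f_0,d}\mathrm E\,\mathcal E_k(\hat f-f_0)^2\ge c\,400^{-k}N^{-(2/3)^{k-1}}\qquad(2\le k\le N),$$

*and, for all sufficiently large $N$,*

$$\sup_{f_0,d}\mathrm E\,\mathcal E_N(\hat f-f_0)^2\ge c\,(\log N)^{-15}.$$

*The suprema are over $f_0\in\mathcal F$ and deterministic sequences with $|d(t)|\le1$.*

These systems forget at the rate $\lambda=1/2$. Already for $k=3$, the first bound has order $N^{-4/9}$, whereas (12) would give $N^{-1/2}$.

**Proof:** We construct two systems whose effects can be absorbed by opposite small shifts of a hidden parameter of the disturbance.

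*Frequencies.* Put

$$b_k=10+\big\lceil(2/3)^{k-1}\log_4(32\sqrt N)\big\rceil,\qquad b_j=b_{j+1}+\lfloor b_{j+1}/2\rfloor,$$

and let $\omega_j=4^{-b_j}$ and $\ell_j=\omega_{j+1}/\omega_j$. Each $\ell_j$ is a multiple of 4, with $\ell_j\ge1024$ and $\ell_j^2\omega_{j+1}\le1$. Since $b_j-1\ge\frac32(b_{j+1}-1)$, we also have

$$\omega_1\le\frac1{32\sqrt N},\qquad \omega_k^2\ge cN^{-(2/3)^{k-1}} .$$

Let $V_1(\tau)=\omega_1\tau$ and $V_j(\tau)=\sin(\omega_j\tau)$ for $j\ge2$. For $a\in\{0,1\}$ and $|\xi|\le1/\omega_1$, write

$$V_j(\xi\pm a)=W_j(\xi,a)\pm U_j(\xi,a). \tag{15}$$

Here $W_1=\omega_1\xi$ and $U_1=a\omega_1$. For $j\ge2$,

$$W_j=\cos(a\omega_j)\sin(\omega_j\xi),\qquad U_j=\sin(a\omega_j)\cos(\omega_j\xi).$$

For fixed $a$, the quantity $U_{j+1}$ is a 2-Lipschitz function of $W_j$. Indeed, $U_2=\sin(a\omega_2)\cos(\ell_1W_1)$. For $j\ge2$,

$$U_{j+1}=\sin(a\omega_{j+1})\,T_{\ell_j}\big(W_j/\cos(a\omega_j)\big),$$

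where the Chebyshev polynomial $T_\ell$ satisfies $|T_\ell'|\le\ell^2$ on $[-1,1]$.

*The two systems.* Put $A_j=16^{-j}/k$ and

$$Y_j(\xi,a)=\frac j{2k}+A_j\Big(a+\tfrac14W_j(\xi,a)\Big).$$

For $u=\pm1$, define

$$f_\pm(Y_j(\xi,a),u)=\begin{cases}A_{j+1}\big(a\pm\frac14U_{j+1}(\xi,a)\big),&j<k,\\[2pt] A_1\frac{1+u}2\big(1\pm\frac14\omega_1\big),&j=k.\end{cases}$$

These functions are $\frac12$-Lipschitz, as the following cases show.

- For the same $j<k$ and the same $a$, the slope is at most $2A_{j+1}/A_j=1/8$.
- For the same $j<k$ and different $a$, the arguments differ by at least $A_j/2$ and the values by at most $\frac54A_{j+1}$.
- For different $j$, the arguments differ by at least $6A_1$ and the values by at most $\frac54A_1$.
- For $j=k$, the value depends only on $u$ and varies by at most $\frac54A_1$.

By Lipschitz extension, truncation and composition with $\Pi$, they extend to members of $\mathcal F$.

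*The disturbance.* Split time into cycles of length $k$. For each cycle, draw $\tau$ independently with density $2\omega_1\cos^2(\pi\omega_1\tau)$ on $|\tau|\le1/(2\omega_1)$. At step $j$ of the cycle, set

$$d=\frac j{2k}+\tfrac14A_jV_j(\tau).$$

Let $a=(1+u)/2$, where $u$ is the first input of the cycle. Since $y(0)=Y_k(0,0)$, induction and (15) show that the outputs of the system $f_\pm$ in the cycle are $Y_j(\xi,a)$, with $\xi=\tau\pm a$.

The data are therefore equivalent to the inputs and the values of $\xi$, through the same map for both systems. The square root of the density of $\tau$ has a derivative with squared $L^2$ norm $\pi^2\omega_1^2$. The two laws $P_\pm$ of the data thus satisfy

$$H^2(P_+,P_-)\le4\pi^2N\omega_1^2\le1/25 .$$

*The errors.* Fix the data and a complete cycle, with observed values $\xi$ and $a$. Under $f_\pm$, the hidden parameter is $\tau=\xi\mp a$. Let $\varepsilon_\pm$ be the value of $\hat f-f_\pm$ at $(Y_{k-1}(\tau\pm1,1),1)$ minus its value at $(Y_{k-1}(\tau,0),1)$.

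With probability $1/8$, the two excitations in (3) have different first inputs in the cycle and both have last input $1$. The cycle therefore contributes at least $\varepsilon_\pm^2/(8N)$ to both $\mathcal E_k^2$ and $\mathcal E_N^2$.

Both $\tau$ and $\tau\pm1$ are within 1 of $\xi$. Replacing them by $\xi$ changes the increment of $\hat f$ by at most $A_{k-1}\omega_{k-1}/4\le A_k\omega_k/256$. The increment of $f_\pm$ is within $A_k\omega_k^2/4$ of

$$A_k\big(1\pm\tfrac14\sin(\omega_k)\cos(\omega_k\xi)\big).$$

If $|\cos(\omega_k\xi)|\ge1/2$, it follows that $|\varepsilon_+-\varepsilon_-|\ge A_k\omega_k/5$, and hence $\varepsilon_+^2+\varepsilon_-^2\ge A_k^2\omega_k^2/50$.

Given $a$, the density of $\xi$ is at most $2\omega_1$ on an interval of length $1/\omega_1$. The event $|\cos(\omega_k\xi)|<1/2$ thus has probability at most $\frac23(1+\pi\omega_1/\omega_k)<0.7$. Its complement has mass at least $0.3-0.2$ under $\min(P_+,P_-)$.

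Summing over the $\lfloor N/k\rfloor$ complete cycles, one of the two systems has average risk at least

$$cA_k^2\omega_k^2/k\ge c'400^{-k}N^{-(2/3)^{k-1}},$$

for both $\mathcal E_k^2$ and $\mathcal E_N^2$. The supremum over deterministic $d$ is at least this average, which proves the first claim. For the second, take $k=1+\lceil\log\log N/\log(3/2)\rceil$ and note that $\log400/\log(3/2)<15$. □

## 5 Examples

The first example shows why the least squares criterion has to be replaced.

**Example 5.1**

Let

$$y(t)=u(t)+(-1)^t+e(t),\qquad \varphi(t)=(y(t-1),u(t)),$$

where $u(t)$ is i.i.d. and uniform on $\{-1,1\}$, and $e$ satisfies Assumption 3 with $|e(t)|\le1/4$. Then $y(t-1)$ is near $2$, $0$ or $-2$. Let $\chi$ take the values $1$, $0$ and $-1$ on these three clusters.

The asymptotic mean square prediction error is minimized by the Lipschitz function $u(t)-\chi(y(t-1))$. Reversing $u(t-1)$ changes the error of this model by one, so its squared two-step error tends to $1/2$. By Theorem 3.1, two stages of (4) give a squared two-step error of order at most $N^{-1/2}$.

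The second example is the slightly nonlinear ARX system that motivated Roll et al. (2005).

**Example 5.2**

Consider

$$\mathsf A(z)y(t)=\mathsf B(z)u(t)+r_0(\varphi(t))+v(t),$$

where $z$ is the delay operator. Assume that $\mathsf A(0)=1$, $\deg\mathsf A=n_a$ and $\deg\mathsf B\le n_b$. Assume also that $\mathsf A$ and $\mathsf B$ are coprime, and that $\mathsf A$ has no zeros in the closed unit disc.

Let $r_0$ be $\ell$-Lipschitz with $r_0(0)=0$, and let $e$ be bounded. The experiment is in open loop, with $u$ uniform on $[-1,1]$. We claim that there are $\ell,\eta>0$, depending only on $\mathsf A$ and $\mathsf B$, such that the system is controllable whenever

$$P\big(|v(t)|\le\eta\mid\text{past}\big)\ge p_0>0\qquad\text{for all }t. \tag{16}$$

Condition (16) holds if $|v|\le\eta$. It also holds for any $M$ if $q$ is bounded below on $[-M-1,M+1]$.

For $r_0=0$, let $T$ be the linear map from the last $n$ inputs to $\varphi(t)$. With zero initial conditions and $v=0$, put $\xi=u/\mathsf A$, so that $y=\mathsf B\xi$. The last $n$ inputs and the last $n$ values of $\xi$ are related by a unit triangular matrix. The entries of $\varphi(t)$ are obtained by applying the $n$ polynomials

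$$z\mathsf B,\dots,z^{n_a}\mathsf B,\ \mathsf A,\dots,z^{n_b}\mathsf A$$

to $\xi(t)$. By coprimeness, these polynomials are linearly independent. Hence $T$ is invertible. Put $\gamma=1/\|T^{-1}\|$.

For small $\ell$, stability of $\mathsf A$ and the small gain argument give constants $C$ and $\lambda<1$ such that

$$\|\varphi(t)\|\le C\Big(\lambda^k\|x(t-k+1)\|+\max_{t-k<s\le t}\big(|u(s)|+|v(s)|\big)\Big).$$

In particular, all regressors lie in a fixed cube $\Phi$, and Assumption 1 holds.

Fix everything except the last $n$ inputs, and let $\Psi$ map these inputs to $\varphi(t)$. The Lipschitz constant of $\Psi-T$ is $O(\ell)$, so we may take it to be at most $\gamma/2$. By the contraction principle, $\Psi([-1,1]^n)$ contains the ball of radius $\gamma/2$ around $\Psi(0)$. Since $\Psi$ is Lipschitz, the law of $\varphi(t)$ dominates a fixed multiple of Lebesgue measure on this ball.

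Choose $\eta$ small and $k$ large. If the $k$ disturbance values and the first $k-n$ inputs of the window are at most $\eta$ in magnitude, then $\|\Psi(0)\|\le\gamma/4$. By (16), this happens for both excitations with conditional probability at least $p_0^k\eta^{2(k-n)}$. Given the past and $v$, the regressors $\varphi(t)$ and $\varphi_k(t)$ are independent.

The system is therefore $(k,c_0,\nu)$-controllable, where $\nu$ is uniform on a cube centred at the origin and contained in the ball of radius $\gamma/4$. None of $k$, $c_0$ and $\nu$ depends on $r_0$.

Under either sufficient condition for (16), Corollary 3.1 and Theorem 4.1 determine the minimax mean square error on this cube, up to an additive constant in $f_0$. It has order $N^{-2/(n+2)}$, whether $d$ is zero or ranges over all disturbances allowed by Assumption 4 and that condition.

## 6 Discussion

The role of the white noise can be seen in (8). An error in the simulation model shifts the conditional distribution of the next residual. If that distribution is smooth, a small shift changes the joint law of the two trajectories by a proportional amount, however irregular the sequence $d$ is. The bias at the next stage is then bounded by the product of the earlier errors and the size of the instrument, and the rate is preserved. Theorem 4.2 shows that without smoothing, an undetectably small error can be amplified at every step.

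Some limitations should be stated. The rate in (12) is optimal in $N$ for fixed $k$, but we do not know whether the factor $R^k$ is necessary. Consequently, the exponent in Corollary 3.2 is not claimed to be optimal, and neither are the exponents in Theorem 4.2. The theorems concern the whole function $f_0$, not its separation into a linear and a nonlinear part. The disturbance may not depend on the excitation, since it could then imitate a change in $f_0$. The constants have not been optimized, and performance on small data sets has not been studied.

## 7 Conclusions

Lipschitz continuous NARX systems on a bounded domain can be identified by convex quadratic programming when the disturbance contains an unknown bounded term, without a model of that term. This requires a random excitation that does not affect the disturbance, and a white noise component with a smooth density. For each fixed horizon, the response to the excitation is then estimated at the rate $N^{-1/(n+2)}$. For controllable systems, the system function is estimated on the controllable region, up to a constant, at the minimax rate of the white noise problem. Without the white noise, even stable first order systems with binary input admit no polynomial worst-case rate for the long-run error of Lipschitz models.
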